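# COMPARISON OF BRANCHING SCHEDULES FOR INTERACTING PARTICLE FILTERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare particle filters in which, between two multinomial selections, the particles branch along a tree with branching numbers $N_1,\dots,N_q$. Our criterion is the squared Hellinger error of the likelihood estimate, averaged over observations drawn from the model. The observation densities are assumed positive. Nothing else is assumed about the hidden Markov model, the horizon or the number of particles. For two schedules with the same selection times, we determine the largest possible ratio of their errors up to absolute constants: it is the maximum of 1 and the ratios of the generation sizes $N_1\cdots N_i$. In particular, adding branching never increases the error by more than a constant factor, and branching never beats the plain filter with the same number of leaves by more than a constant factor. Both conclusions fail for fixed observations. The proof identifies the order of the error in every such model.

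*Key words and phrases.* Nonlinear filtering, interacting and branching particle systems, Hellinger distance, nonasymptotic bounds.

## 1. Introduction

**1.1. Branching particle systems.** Del Moral [9] introduced particle approximations in which each step draws a random tree. There are $N_1$ selected particles, each has $N_2$ children, each child has $N_3$ children, and so on down to a depth $q$. We call $N=(N_1,\dots,N_q)$ a *schedule* and write $n_i=N_1\cdots N_i$. The average of a test function over the leaves has a variance of the form $\sum_i\sigma_i^2/n_i$ [9, (61)], so branching improves a single step. Whether it improves the whole algorithm is left open in [9], at the end of Section 3.2 and again in Section 4.

We put the question in a worst-case form. *Given two schedules, how large can the ratio of their errors be, over all filtering problems and all horizons?*

The one-step formula does not decide this, because selection is nonlinear. A larger tree finds rare states that fit the present observation very well and the later ones badly, and these states can take over the population. For a fixed observation record, branching can turn an almost exact algorithm into a useless one (Example 1).

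The question has a simple answer once the error is averaged over the observations, as it is in the convergence statements of [9, Section 4.2]. Let $Z_T$ be the likelihood of the first $T$ observations and $Z_T^N$ its particle estimate. Put

$$\mathcal E_T(N)=E\Big(\sqrt{Z_T^N/Z_T}-1\Big)^2. \tag{1}$$

This is comparable to the relative variance, with large deviations counted linearly. Along any sequence of problems it tends to zero if and only if $Z_T^N/Z_T\to1$ in probability. We prove that any two finite schedules of the same depth satisfy

$$\sup\frac{\mathcal E_T(N')}{\mathcal E_T(N)}\asymp\max\Big(1,\frac{n_1}{n_1'},\dots,\frac{n_q}{n_q'}\Big). \tag{2}$$

The supremum is over all horizons and all hidden Markov models with positive observation densities and nonzero error. The constants are absolute; in particular they do not depend on the depth. The upper bound remains true when the mean square error of the filter on a test function bounded by 1 is added to (1).

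For the two-level algorithm of [9, Section 4.2.2] we also obtain, in every such model,

$$\mathcal E_T(N_1,N_2)\asymp\mathcal E_T(N_1,\infty)+\mathcal E_T(N_1N_2,1). \tag{3}$$

Up to constants, the branching filter is as accurate as the worse of two algorithms: the fully adapted filter with $N_1$ particles and the plain filter with $N_1N_2$ particles.

Section 2 contains estimates for filtered spaces and for a single random tree. In Section 3 we express the order of (1) in terms of the signal and the observations alone. Section 4 gives the comparisons and two examples.

**1.2. Earlier work.** Particle algorithms are usually compared through central limit theorems [7, 10], with the model and the horizon fixed and $N_1\to\infty$. In that regime the asymptotic variance has the form $A+B/N_2$, and branching helps. Related comparisons are made in [12] for the auxiliary and fully adapted filters of [16], and in [15] for nested algorithms. For plain importance sampling, the error decreases with the sample size in the convex order (see [2]), but that argument does not survive selection.

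Nonasymptotic upper bounds for the likelihood estimate were obtained under mixing conditions in [5, 17]. Chatterjee and Diaconis [6] give necessary and sufficient sample sizes for one step of importance sampling, and [3] studies the collapse of one step in high dimension. The recent paper [11] gives nonasymptotic guarantees for sequential Monte Carlo and a worst-case lower bound for a class of particle methods. We know of no published two-sided estimate of (1), or comparison of schedules, that is uniform in the model, the horizon and the number of particles.

Several of our tools are classical. The unbiasedness of $Z_T^N$ goes back to [8]. The change of measure in Lemma 4 is the extended target of Andrieu, Doucet and Holenstein [1], and truncation along its distinguished trajectory is in the spirit of [14]. Lemma 1 belongs to the theory of Hellinger processes [13], and Lemma 2 is a case of Burkholder's concave function inequality [4]. For horizons longer than $N_1$ we use the loss of heterozygosity in Wright–Fisher sampling.

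## 2. Preliminaries

We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and $A\asymp B$ if also $B\lesssim A$. All spaces are standard Borel. Put

$$\Psi(z)=\min(z^2,|z|),\qquad \theta(z)=e^{-z}-1+z .$$

We use the following elementary facts, valid for real $z,z'$, for $c\ge1$ and for $x\ge0$:

$$\begin{gathered}\Psi(z+z')\le4\Psi(z)+4\Psi(z'),\qquad \Psi(cz)\le c^2\Psi(z),\qquad \Psi(z)\lesssim\theta(z),\\ (\sqrt x-1)^2\asymp\Psi(x-1)\asymp\theta(x-1).\end{gathered} \tag{4}$$

**2.1. Hellinger distance on a filtered space.** Let $\mathsf h(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2\in[0,2]$. This quantity is convex, it decreases under restriction to a smaller σ-field, and its square root is a metric.

**LEMMA 1.** *Let $\mathcal F_0\subset\dots\subset\mathcal F_n$, with $\mathcal F_0$ trivial, and let $P$ and $Q$ be equivalent on $\mathcal F_n$. Let $D_k$ be the density $dQ/dP$ on $\mathcal F_k$, and put*

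$$\mathsf h_k=E_P\big[(\sqrt{D_k/D_{k-1}}-1)^2\,\big|\,\mathcal F_{k-1}\big].$$

*Then*

$$\mathsf h(P,Q)\asymp E_Q\Big[1\wedge\sum_k\mathsf h_k\Big],\qquad Q\Big(\max_k|D_k-1|>\tfrac18\Big)\lesssim\mathsf h(P,Q).$$

*In particular $E_Q\mathsf h_k\lesssim\mathsf h(P,Q)$ for every $k$.*

PROOF. We work under $Q$. Put $\lambda_k=D_k^{-1/2}$ and $\Sigma=\sum_k\mathsf h_k$. Then $\lambda_k^2$ is a martingale and $E[\lambda_k|\mathcal F_{k-1}]=\lambda_{k-1}(1-\mathsf h_k/2)$. Hence every stopping time $\sigma\le n$ satisfies

$$H(\sigma):=E(\lambda_\sigma-1)^2=2-2E\lambda_\sigma=E\sum_{k\le\sigma}\lambda_{k-1}\mathsf h_k\le H(n)=\mathsf h(P,Q).$$

Stopping when $|D_k-1|$ first exceeds $1/8$ gives the maximal inequality. If this never happens, all the $\lambda_k$ exceed $1/2$. It follows that $E[1\wedge\Sigma]\lesssim H(n)$.

For the converse, let $\sigma$ be the last $k\ge0$ with $\mathsf h_1+\dots+\mathsf h_k\le1/2$. It is a stopping time because the $\mathsf h_k$ are predictable. We have $\lambda\le2+(\lambda-1)^2$, and $(\lambda_k-1)^2$ is a submartingale. Therefore

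$$H(\sigma)\le2E[1\wedge\Sigma]+\tfrac12H(\sigma),$$

and so

$$H(n)\le H(\sigma)+2E[\lambda_\sigma;\sigma<n]\le3H(\sigma)+4Q(\Sigma>\tfrac12)\le20\,E[1\wedge\Sigma].\qquad\square$$

**LEMMA 2.** *For any filtration $(\mathcal F_k)$ and any nonnegative variables $b_k$, adapted or not,*

$$E\Big[1\wedge\sum_kb_k\Big]\le2E\Big[1\wedge\sum_kE(b_k|\mathcal F_k)\Big].$$

PROOF. Let $\sigma$ be the first $k$ with $\sum_{j\le k}E(b_j|\mathcal F_j)>1$. The left side is at most $P(\sigma<\infty)+E\sum_{k<\sigma}b_k$. Since $\{k<\sigma\}\in\mathcal F_k$, we may replace $b_k$ by $E(b_k|\mathcal F_k)$ in the last sum. □

**2.2. Random trees.** Let $m$ be the law of a Markov chain $(x_1,\dots,x_q)$ with kernels $K_2,\dots,K_q$, in which each state contains the earlier ones. From now on a schedule has $N_1$ finite and $N_2,\dots,N_q\in\{1,2,\dots,\infty\}$.

The first generation of the random tree consists of $N_1$ independent copies of $x_1$. Each particle of generation $i-1$ has $N_i$ independent children, drawn from $K_i$. Let $\mu_i$ be the empirical measure of generation $i$. If $n_i=\infty$, we set $\mu_i=\mu_{i-1}K_i$.

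A *scale* is a family $L=(L_j)_{j\in J}$ of numbers in $[1,\infty)$, indexed by a nonempty set $J\subset\{1,\dots,q\}$, such that $L_{j'}\ge2L_j$ whenever $j<j'$. Thus $\sum_j1/L_j\le2/\min L$. A scale *dominates* $N$ if $L_j\ge n_j$ for all $j\in J$. Each schedule has its own scale $L(N)$, given by

$$J(N)=\{i:n_i<n_{i+1}\},\qquad L_j=n_j,$$

where $n_{q+1}=\infty$. Note that $\min L(N)=N_1$.

**LEMMA 3.** *Let $\psi\ge0$ be a function of $x_q$ with $m(\psi)=1$, and let $\psi_i=E_m[\psi|x_i]$. If $L$ dominates $N$, then*

$$\sum_{j\in J}\frac{m\big((\sqrt{\psi_j}-1)^2\big)}{L_j}+m\bigg(\psi\cdot\Big(1\wedge\sum_{j\in J}\frac{(\psi_j-\frac32)_+}{L_j}\Big)\bigg)\lesssim E\Big(\sqrt{\mu_q(\psi)}-1\Big)^2. \tag{5}$$

PROOF. Let $\mathcal F_i=\sigma(x_i)$, with $\mathcal F_0$ trivial. For $v\ge0$ put

$$C_c(v|\mathcal F)=-c\log E_m[e^{-v/c}|\mathcal F],\qquad C_\infty(v|\mathcal F)=E_m[v|\mathcal F].$$

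This is nonnegative and nondecreasing in $v$ and in $c$. For fixed $c$ it has the tower property. Put $v_q=\psi$ and $v_{i-1}=C_{n_i}(v_i|\mathcal F_{i-1})$. Integrating out the generations one at a time gives $Ee^{-\mu_q(\psi)}=e^{-v_0}$. Since $E\mu_q(\psi)=1$,

$$1-v_0\le e^{1-v_0}-1=E\,\theta(\mu_q(\psi)-1),$$

which is comparable to the right side of (5).

Now keep only the levels in $J$ and renumber them $1,\dots,s$. Put $w_s=\psi_s$ and $w_{j-1}=C_{L_j}(w_j|\mathcal F_{j-1})$. Then $0\le w_j\le\psi_j$, where $\psi_0=1$. Also $w_0\ge v_0$, because the $n_i$ are nondecreasing and $L$ dominates $N$. It therefore suffices to bound the left side of (5) by a multiple of $\varepsilon=1-w_0$.

Let $d_j=w_j-w_{j-1}$. Since $E_m[e^{-d_j/L_j}|\mathcal F_{j-1}]=1$, we have

$$E_m[d_j|\mathcal F_{j-1}]=L_jE_m[\theta(d_j/L_j)|\mathcal F_{j-1}]\ge0 .$$

Hence $\psi_j-w_j$ is a nonnegative supermartingale starting from $\varepsilon$, and

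$$\Theta:=\sum_jL_j\Psi(d_j/L_j)\quad\text{satisfies}\quad E_m\Theta\lesssim\varepsilon .$$

Next, $|w_j-w_0|\le4\max_{i\le j}(4/3)^{j-i}|d_i|$ and $L_j\ge2^{j-i}L_i$. As $(4/3)^2<2$, it follows that, for every $k$ and for both $\omega(z)=z^2$ and $\omega=\Psi$,

$$\sum_{j\le k}\frac{\omega(w_j-w_0)}{L_j}\lesssim\sum_{j\le k}\frac{\omega(d_j)}{L_j}. \tag{6}$$

For the first term of (5), use

$$\Psi(\psi_j-1)\lesssim(\psi_j-w_j)+\Psi(w_j-w_0)+\varepsilon .$$

By (6) and the inequality $\Psi(d_j)/L_j\le L_j\Psi(d_j/L_j)$, that term is $\lesssim\varepsilon$.

For the second term, let $\sigma$ be the first $j\ge1$ such that $\psi_j>4L_j$ or $w_j<\frac34\psi_j$. By optional stopping, the term is at most

$$E_m[\psi_\sigma;\sigma\le s]+E_m\sum_{j<\sigma}\frac{\psi_j^2}{L_j}1_{\{\psi_j>3/2\}}. \tag{7}$$

Suppose that $\sigma=j$. If $w_j<\frac34\psi_j$, then $\psi_j\le4(\psi_j-w_j)$. Otherwise $\psi_j>4L_j$ and $w_{j-1}\le2L_j$, so that $d_j\ge\psi_j/4>L_j$ and $\psi_j\le4\Theta$. The first expectation in (7) is therefore at most $4\varepsilon+4E_m\Theta$.

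For $j<\sigma$ we have $|d_j|\le4L_j$, and hence $d_j^2/L_j\le4L_j\Psi(d_j/L_j)$. If also $\psi_j>3/2$, then $w_j-w_0\ge\psi_j/12$. By (6), the second expectation in (7) is $\lesssim E_m\Theta$. □

## 3. The error of a branching particle filter

**3.1. Description of the algorithm.** The signal $(X_t)_{t\ge0}$ is a Markov chain with initial law $\nu$, not necessarily homogeneous. Fix $q\ge2$. The move from $X_{t-1}$ to $X_t$ passes through the levels

$$X_{t-1}=X_{t,1},\quad X_{t,2},\quad\dots,\quad X_{t,q}=X_t,$$

with kernels $K_{t,2},\dots,K_{t,q}$. Given the signal, the observations $Y_1,Y_2,\dots$ are independent, and $Y_t$ has a density $g_t(\cdot|X_t)>0$ with respect to a σ-finite measure. Let $Z_t$ be the density of $Y_{1:t}=(Y_1,\dots,Y_t)$ evaluated at $Y_{1:t}$, and let $\pi_t$ be the law of $X_t$ given $Y_{1:t}$.

The algorithm starts from $\pi_0^N=\nu$ and $Z_0^N=1$. At time $t\ge1$ it proceeds as follows.

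1. *Selection and branching.* Draw a random tree with schedule $N$ for the chain with initial law $\pi^N_{t-1}$ and kernels $K_{t,i}$. Denote the law of this chain by $m_t$, and the empirical measures of the generations by $\mu_{t,i}$.
2. *Updating.* Put $Z_t^N=Z_{t-1}^N\,\mu_{t,q}(g_t(Y_t|\cdot))$ and $\pi_t^N(dx)\propto g_t(Y_t|x)\,\mu_{t,q}(dx)$.

For $q=2$ this is the algorithm of [9, Section 4.2.2]. The plain filter is the case $N_2=1$, and the fully adapted filter [9, (100)] is the case $N_2=\infty$. The version of [9] with exploration paths of length $r$ is obtained by grouping $r$ time steps into one. It is therefore covered, with constants independent of $r$.

Replacing each state by the trajectory that leads to it does not change $Z_t^N$. We assume this has been done.

**3.2. The order of the error.** Let $t\le u$. Write $p_t^u$ for the density of $Y_{t:u}$ given $Y_{1:t-1}$, and $p^u_{t,i}(\cdot|x)$ for its density given $X_{t,i}=x$. Put

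$$\varphi^u_{t,i}(x)=\frac{p^u_{t,i}(Y_{t:u}|x)}{p_t^u(Y_{t:u})},\qquad \mathsf h^u_{t,i}(x)=\mathsf h\big(p^u_{t,i}(\cdot|x),p_t^u\big),$$

$$e^u_{t,i}=\mathsf h^u_{t,i}(X_{t,i})+\big(\varphi^u_{t,i}(X_{t,i})-2\big)_+ .$$

The variable $e^u_{t,i}$ measures how much knowing $X_{t,i}$ would help in predicting $Y_{t:u}$. For a scale $L$ and $a<u$, let

$$b_{a,u}=1\wedge\sum_{t=a+1}^u\sum_{j\in J}\frac{e^u_{t,j}}{L_j}.$$

For an integer $\ell\ge1$, put $t_{-1}=0$ and $t_k=(k\ell)\wedge T$ for $k\ge0$. Define

$$\Phi_T(L,\ell)=E\Big[1\wedge\sum_{0\le k<T/\ell}b_k\Big],\qquad b_k=b_{t_{k-1},t_{k+1}}. \tag{8}$$

This expectation involves only the signal and the observations. When $T\le\ell$ it reduces to $E\,b_{0,T}$.

**THEOREM 1.** *For every model as in Section 3.1, every horizon $T$ and every schedule $N$:*

(i) *$\mathcal E_T(N)\lesssim\Phi_T(L(N),N_1)$;*

(ii) *$\Phi_T(L,\ell)\lesssim\mathcal E_T(N)$ whenever $L$ dominates $N$ and $\ell\le\min L$.*

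*In particular $\mathcal E_T(N)\asymp\Phi_T(L(N),N_1)$.*

The proof rests on a change of measure and on estimates over a short window of time.

Let $P$ be the joint law of the observations and the trees. Let $\mathcal G_t$ be generated by $Y_{1:t}$ and the first $t$ trees. Let $\mathcal G_{t+1,i}$ be generated by $\mathcal G_t$ and the first $i$ generations of the next tree. Put $M_t=Z_t^N/Z_t$. Define $Q$ by giving the observations and the trees the law $M_T\cdot P$, and then drawing a trajectory $X_T$ from $\pi_T^N$.

**LEMMA 4.** *$Q$ is a probability measure, and $dQ/dP=M_t$ on $\mathcal G_t$ and on $\mathcal G_{t+1,i}$. Under $Q$, the law of $X_t$ given $\mathcal G_t$ is $\pi_t^N$, and the law of $X_{t+1,i}$ given $\mathcal G_{t+1,i}$ is $\mu_{t+1,i}$. In both cases the later states and $Y_{t+1:T}$ follow the transitions of the model. In particular, under $Q$ the pair $(X,Y)$ has its original law.*

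PROOF. Given $Y=Y_{1:T}$, each generation is conditionally unbiased. Hence, for $F\ge0$,

$$E_P\big[Z_T^N\pi_T^N(F(\cdot,Y))\,\big|\,\mathcal G_t,Y\big]=Z_t^N\int\pi_t^N(dx)\,E\Big[F(X_T,y)\prod_{s=t+1}^Tg_s(y_s|X_s)\,\Big|\,X_t=x\Big]_{y=Y}.$$

Divide by $Z_T=Z_t\,p^T_{t+1}(Y_{t+1:T})$. Then integrate against $p^T_{t+1}$, which is the $P$-density of $Y_{t+1:T}$ given $\mathcal G_t$. This proves the statements about $\mathcal G_t$. The computation for $\mathcal G_{t+1,i}$ is the same, and the last assertion is the case $t=0$. □

Thus $\mathcal E_T(N)=\mathsf h(P,Q)$ on $\mathcal G_T$. For $a<u$ put

$$\mathcal E_{a,u}=E_P\big[(\sqrt{M_u/M_a}-1)^2\,\big|\,\mathcal G_a\big],\qquad \hat p_t^u=\int\pi_{t-1}^N(dx)\,p^u_{t,1}(\cdot|x).$$

By Lemma 4, $\hat p_t^u$ is the $Q$-density of $Y_{t:u}$ given $\mathcal G_{t-1}$.

**LEMMA 5.** (i) *If $L=L(N)$ and $u-a\le2N_1$, then*

$$\mathcal E_{a,u}\lesssim\mathsf h(\hat p^u_{a+1},p^u_{a+1})+E_Q[b_{a,u}|\mathcal G_a].$$

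(ii) *If $L$ dominates $N$ and $u-a\le2\min L$, then $E_Q[b_{a,u}|\mathcal G_a]\lesssim\mathcal E_{a,u}$.*

We first deduce the theorem, and prove the lemma in Section 3.3.

PROOF OF THEOREM 1. *Part* (ii). The windows $(t_{k-1},t_{k+1}]$ with $k$ even are consecutive and disjoint. Lemma 2, Lemma 5(ii) and Lemma 1 give in turn

$$E_Q\Big[1\wedge\sum_{k\text{ even}}b_k\Big]\lesssim E_Q\Big[1\wedge\sum_{k\text{ even}}E_Q(b_k|\mathcal G_{t_{k-1}})\Big]\lesssim E_Q\Big[1\wedge\sum_{k\text{ even}}\mathcal E_{t_{k-1},t_{k+1}}\Big]\lesssim\mathcal E_T(N).$$

The same holds for odd $k$. By Lemma 4, the expectation in (8) may be taken under $Q$, and (ii) follows.

*Part* (i). Take $L=L(N)$ and $\ell=N_1$. Write $\Phi=\Phi_T(L,\ell)$ and $j_1=\min J(N)$, so that $L_{j_1}=N_1$. We claim that

$$E_Q[\mathcal E_{t_k,t_{k+1}}|\mathcal G_{t_{k-1}}]\lesssim E_Q[b_k|\mathcal G_{t_{k-1}}]. \tag{9}$$

For $k=0$ this is Lemma 5(i), since $\hat p_1^u=p_1^u$. For $k\ge1$, put $u=t_{k+1}$ and take any $a$ with $t_{k-1}\le a<t_k$. Lemma 1, Lemma 5(i) and the convexity of $\mathsf h$ give

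$$E_Q[\mathcal E_{t_k,u}|\mathcal G_a]\lesssim\mathcal E_{a,u}\lesssim E_Q\big[\mathsf h^u_{a+1,j_1}(X_{a+1,j_1})+b_k\,\big|\,\mathcal G_a\big].$$

Condition on $\mathcal G_{t_{k-1}}$ and average over the $N_1$ values of $a$. The average of the terms $\mathsf h^u_{a+1,j_1}(X_{a+1,j_1})$ is at most $2b_k$. This proves (9). Lemmas 1 and 2 now give

$$\mathcal E_T(N)\lesssim E_Q\Big[1\wedge\sum_kE_Q(b_k|\mathcal G_{t_{k-1}})\Big]. \tag{10}$$

It remains to remove the conditional expectations. No general converse to Lemma 2 applies, because $b_k$ depends on the hidden trajectory. We use the fact that repeated selection reveals the past of this trajectory.

Let $D_k=\{b_0+\dots+b_{k-1}\ge1\}$, with $D_k=\varnothing$ for $k\le0$. These events increase, $D_k$ is determined by $(X_{t_k},Y_{1:t_k})$, and $Q(D_k)\le\Phi$. Put $\beta_k=Q(D_k|\mathcal G_{t_k})$ for $0\le k<T/\ell$. Since

$$\sum_kb_k1_{D_{k-1}^c}\le3\Big(1\wedge\sum_kb_k\Big),$$

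the right side of (10) is at most

$$3\Phi+E_Q\Big[1\wedge\sum_k\beta_k\Big]\le3\Phi+Q\Big(\max_k\beta_k>\tfrac12\Big)+2\sum_kv_k,\qquad v_k=E_Q\,\beta_k(1-\beta_k).$$

The sequence $\beta_k$ is a submartingale, so the middle term is at most $2\Phi$.

To bound $\sum_kv_k$, fix $k$ and let $z_t=Q(D_k|\mathcal G_t)$ for $t\ge t_k$. By Lemma 4, conditionally on $\mathcal G_t$, the variable $Q(D_k|\mathcal G_{t+1,1})$ is the mean of $N_1$ independent Bernoulli variables with parameter $z_t$. Applying Jensen's inequality to the rest of the step, we get

$$E_Q\,z_{t+1}(1-z_{t+1})\le(1-1/N_1)\,E_Q\,z_t(1-z_t).$$

Iterate this $N_1$ times, and recall that $x(1-x)$ is 1-Lipschitz on $[0,1]$. We obtain

$$v_{k+1}\le e^{-1}v_k+Q(D_{k+1}\setminus D_k).$$

Since $v_0=0$, it follows that $\sum_kv_k\le\Phi/(1-e^{-1})$. □

**3.3. Estimates over a window.** Fix $a<u$ and drop the superscript $u$. Throughout this subsection $P$ and $Q$ are conditioned on $\mathcal G_a$. Let $\mathcal K_t=\mathcal G_t\vee\sigma(Y_{1:u})$ for $a\le t\le u$. By Lemma 4, the densities $dQ/dP$ on $\mathcal G_t$ and on $\mathcal K_t$ are, respectively,

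$$R_t=\frac{M_t}{M_a},\qquad S_t=R_t\,\frac{\hat p_{t+1}(Y_{t+1:u})}{p_{t+1}(Y_{t+1:u})},$$

with $S_u=R_u$. The definition of the algorithm gives

$$S_{t-1}=R_{t-1}\,m_t(\varphi_{t,q}),\qquad S_t=R_{t-1}\,\mu_{t,q}(\varphi_{t,q}). \tag{11}$$

So $R$ and $S$ are two martingales with the same terminal value. The second is a martingale for each observation record. The first is a martingale because the observations follow the model.

PROOF OF LEMMA 5(ii). Put

$$\psi_{t,i}=\frac{p_{t,i}(Y_{t:u}|\cdot)}{\hat p_t(Y_{t:u})}=\frac{R_{t-1}}{S_{t-1}}\,\varphi_{t,i}.$$

Then $m_t(\psi_{t,q})=1$ and $S_t/S_{t-1}=\mu_{t,q}(\psi_{t,q})$. Let $U_t$ and $V_t$ be the two terms on the left of (5) for $m=m_t$ and $\psi=\psi_{t,q}$. Apply Lemma 3 conditionally on $\mathcal K_{t-1}$, and then Lemma 1 to the filtration $(\mathcal K_t)$, preceded by the trivial σ-field. This gives

$$E_Q\Big[1\wedge\sum_t(U_t+V_t)\Big]\lesssim\mathcal E_{a,u}. \tag{12}$$

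We treat the two parts of $e_{t,j}$ separately, noting that $\sum_t\sum_j1/L_j\le4$.

For the first part, the triangle inequality gives

$$\mathsf h_{t,j}(x)\le2\,\mathsf h(p_{t,j}(\cdot|x),\hat p_t)+2\,\mathsf h(\hat p_t,p_t).$$

Lemma 1, applied to $\mathcal G_{t-1}\subset\mathcal K_{t-1}$, shows that $E_Q\mathsf h(\hat p_t,p_t)\lesssim\mathcal E_{a,u}$. By Lemma 4,

$$E_Q\,\mathsf h\big(p_{t,j}(\cdot|X_{t,j}),\hat p_t\big)=E_Q\,m_t\big((\sqrt{\psi_{t,j}}-1)^2\big).$$

Since $\sum_tU_t\le8$, we conclude from (12) that

$$E_Q\sum_{t,j}\frac{\mathsf h_{t,j}(X_{t,j})}{L_j}\lesssim E_Q\sum_tU_t+\mathcal E_{a,u}\lesssim\mathcal E_{a,u}.$$

For the second part, Lemma 1 shows that all the $R_t$ and $S_t$ lie in $[7/8,9/8]$, except on an event of $Q$-probability $\lesssim\mathcal E_{a,u}$. Outside that event,

$$(\varphi_{t,j}-2)_+\le\tfrac43(\psi_{t,j}-\tfrac32)_+ .$$

By Lemma 4 and Bayes' rule, the $Q$-law of $X_t$ given $\mathcal K_{t-1}$ is $\psi_{t,q}\cdot m_t$. Hence

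$$E_Q\Big[1\wedge\sum_j\frac{(\psi_{t,j}(X_{t,j})-\frac32)_+}{L_j}\,\Big|\,\mathcal K_{t-1}\Big]=V_t .$$

Lemma 2 and (12) now give

$$E_Q\Big[1\wedge\sum_{t,j}\frac{(\varphi_{t,j}(X_{t,j})-2)_+}{L_j}\Big]\lesssim\mathcal E_{a,u}.\qquad\square$$

PROOF OF LEMMA 5(i). Call $\alpha=(t,j)$ a *stage* if $a<t\le u$ and $j\in J(N)$. Order the stages lexicographically, write $\alpha-$ for the predecessor of $\alpha$, and put $n_\alpha=n_j$. Then $\sum_\alpha1/n_\alpha\le4$.

Between two consecutive stages, branching occurs only at the first move. So, given the earlier stages and the observations, the $n_\alpha$ particles of stage $\alpha$ are independent. Let $\bar\mu_\alpha$ be the conditional mean of $\mu_\alpha$, and put

$$\Gamma_\alpha=R_{t-1}\mu_\alpha,\qquad\bar\Gamma_\alpha=R_{t-1}\bar\mu_\alpha,\qquad\Delta_\alpha=\Gamma_\alpha-\bar\Gamma_\alpha .$$

Test functions below may depend on $Y_{1:u}$. Under $P$, the variables $\Delta_\alpha(f_\alpha)$ are martingale differences for the filtration $\mathcal G_\alpha\vee\sigma(Y_{1:u})$. Their conditional variances are at most $R_{t-1}\bar\Gamma_\alpha(f_\alpha^2)/n_\alpha$, and $\Delta_\alpha(1)=0$. If $F$ depends on the trajectory only up to stage $\alpha-$, then

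$$\bar\Gamma_\alpha(\varphi_\alpha F)=\Gamma_{\alpha-}(\varphi_{\alpha-}F). \tag{13}$$

Lemma 4 gives, for $F\ge0$,

$$E_P\bar\Gamma_\alpha(\varphi_\alpha F)=E_QF(X_\alpha),\qquad E_P\bar\Gamma_\alpha\big((\sqrt{\varphi_\alpha}-1)^2\big)=E_Q\mathsf h_\alpha(X_\alpha). \tag{14}$$

For the second identity, integrate first over $Y_{t:u}$.

We now stop both the trajectories and the algorithm. For a trajectory $x$, let $\sigma$ be the first stage $\alpha$ at which

$$\sum_{\alpha'\le\alpha}\frac{(\varphi_{\alpha'}(x_{\alpha'})-2)_+}{n_{\alpha'}}>1,$$

with $\sigma=\infty$ if there is none. Let $\tau$ be the first $t>a$ with $R_t>2$, with $\tau=u$ if there is none. Put $f_\alpha=\varphi_\alpha1_{\{\sigma>\alpha\}}-1$. By (11) and (13),

$$S_\tau-1=(S_a-1)+A+B,\qquad A=\sum\Delta_\alpha(f_\alpha),\qquad B=\sum\Delta_\alpha(\varphi_\alpha1_{\{\sigma\le\alpha\}}),$$

where both sums run over the stages with $t\le\tau$. The event $\{t\le\tau\}$ belongs to $\mathcal G_{t-1}$, and $R_{t-1}\le2$ on it.

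Consider separately the cases $\sigma\le\alpha$, $\sigma>\alpha$ with $\varphi_\alpha\le3$, and $\sigma>\alpha$ with $\var_\alpha$ replaced by larger values, that is, $\varphi_\alpha>3$. In each of them,

$$f_\alpha^2\le8(\sqrt{\varphi_\alpha}-1)^2+2\varphi_\alpha\big((\varphi_\alpha-2)_+1_{\{\sigma>\alpha\}}+1_{\{\sigma\le\alpha\}}\big).$$

By (14), therefore,

$$E_PA^2\lesssim E_Q\sum_\alpha\frac{\mathsf h_\alpha(X_\alpha)+(\varphi_\alpha(X_\alpha)-2)_+1_{\{\sigma>\alpha\}}+1_{\{\sigma\le\alpha\}}}{n_\alpha}\lesssim E_Qb_{a,u}.$$

The last step holds because the three sums are at most $8b_{a,u}$, $b_{a,u}$ and $4b_{a,u}$, respectively.

By (13), the sum $B$ telescopes. If $\alpha^*$ is its last stage, then

$$B=\Gamma_{\alpha^*}(\varphi_{\alpha^*}1_{\{\sigma\le\alpha^*\}})-\sum_{\alpha\le\alpha^*}\bar\Gamma_\alpha(\varphi_\alpha1_{\{\sigma=\alpha\}}).$$

Since $E_PB=0$, (14) gives $E_P|B|\le2Q(\sigma<\infty)\le2E_Qb_{a,u}$.

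For each $t$ we have $E_P[S_t|\mathcal G_t]=R_t$ and $\{\tau=t\}\in\mathcal G_t$. Jensen's inequality and (4) thus yield

$$E_P(\sqrt{R_\tau}-1)^2\le E_P(\sqrt{S_\tau}-1)^2\lesssim E_P(\sqrt{S_a}-1)^2+E_PA^2+E_P|B| .$$

The first term on the right equals $\mathsf h(\hat p_{a+1},p_{a+1})$. Finally, $E_PR_\tau=1$, and $R_\tau>2$ on $\{\tau<u\}$. Hence

$$\mathcal E_{a,u}\le E_P(\sqrt{R_\tau}-1)^2+2E_P[\sqrt{R_\tau};\tau<u]\lesssim E_P(\sqrt{R_\tau}-1)^2.\qquad\square$$

## 4. Application to the choice of a schedule

**4.1. The comparison theorem.** For two schedules of the same depth, let

$$\kappa(N,N')=\max\Big(1,\ \max_{i:\,n_i'<\infty}\frac{n_i}{n_i'}\Big).$$

For a measurable function $f$ of the trajectory with $|f|\le1$, let

$$\mathcal E_T(N;f)=\mathcal E_T(N)+E(\pi_T^Nf-\pi_Tf)^2 .$$

**THEOREM 2.** *Suppose that $\kappa=\kappa(N,N')$ is finite.*

(i) *For every model as in Section 3.1, every $T$ and every $f$ with $|f|\le1$,*

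$$\mathcal E_T(N')\lesssim\kappa\,\mathcal E_T(N),\qquad\mathcal E_T(N';f)\lesssim\kappa\,\mathcal E_T(N;f).$$

(ii) *If both schedules are finite, there exist such a model and a horizon for which $\mathcal E_T(N')\gtrsim\kappa\,\mathcal E_T(N)>0$.*

PROOF. (i) The scale $\kappa L(N')$ dominates $N$, and its minimum is at least $N_1'$. By Theorem 1,

$$\mathcal E_T(N')\lesssim\Phi_T(L(N'),N_1')\le\kappa\,\Phi_T(\kappa L(N'),N_1')\lesssim\kappa\,\mathcal E_T(N).$$

For the second inequality, append to $Y_T$ a random sign with conditional mean $f(X_T)/2$, conditionally independent of the observations. The new model has positive observation densities, and its first $T$ trees are unchanged. Its error is

$$\mathcal E_T^+(N)=\mathcal E_T(N)+E_P[\sqrt{M_T}\,\delta],$$

where $\delta$ is the squared Hellinger distance between the laws of two signs with means $\pi_Tf/2$ and $\pi_T^Nf/2$. We have

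$$\delta\asymp(\pi_T^Nf-\pi_Tf)^2,\qquad|(\sqrt{M_T}-1)\delta|\le(\sqrt{M_T}-1)^2+\delta/2 .$$

Hence $\mathcal E_T^+(N)\asymp\mathcal E_T(N;f)$ for every schedule. It remains to apply the first inequality to the new model.

(ii) Suppose that $\kappa=n_i/n_i'$, and take $T=1$. Let the only randomness in the signal be a fair sign $s$ drawn at level $i$, and let $Y_1$ be a sign with conditional mean $s/2$. Then $M_1=1+Y_1\bar s/2$, where $\bar s$ is the mean of $n_i$ independent fair signs. So $\mathcal E_1(N)\asymp1/n_i$, and likewise $\mathcal E_1(N')\asymp1/n_i'$.

If $\kappa=1$, draw and observe a fresh sign at level $q$ at every time. Then $\mathcal E_T(N)=2-2(E\sqrt{M_1})^T\to2$ as $T\to\infty$, and the same holds for $N'$. □

This proves (2). For the plain filter it shows that multiplying the number of particles by $k\ge1$ multiplies the error by a factor between $c/k$ and $C$, where $c$ and $C$ are positive absolute constants.

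**4.2. Two-level algorithms.**

**COROLLARY 1.** *Let $q=2$ and let $N_1,N_2$ be finite. For every model as in Section 3.1 and every $T$,*

$$\mathcal E_T(N_1N_2,1)\lesssim\mathcal E_T(N_1,N_2)\lesssim\mathcal E_T(N_1,1), \tag{15}$$

*and (3) holds. The same statements hold for $\mathcal E_T(\cdot\,;f)$.*

PROOF. Theorem 2 with $\kappa=1$ gives (15). It also gives $\mathcal E_T(N_1,\infty)\lesssim\mathcal E_T(N_1,N_2)$, and so one half of (3).

For the other half, let $L^{(1)}$ be the scale with the single entry $N_1$ at level 1. Let $L^{(2)}$ be the scale with the single entry $N_1N_2$ at level 2. These dominate $(N_1,\infty)$ and $(N_1N_2,1)$, respectively. By Theorem 1,

$$\mathcal E_T(N_1,N_2)\lesssim\Phi_T(L^{(1)},N_1)+\Phi_T(L^{(2)},N_1)\lesssim\mathcal E_T(N_1,\infty)+\mathcal E_T(N_1N_2,1).$$

Test functions are included as in the proof of Theorem 2. □

The corollary settles the choice of $N_1$ and $N_2$, for given selection times and up to a constant factor in the error. One should take for $N_1$ the number of particles that the fully adapted filter would need, and make $N_1N_2$ at least the number that the plain filter would need. In this sense, branching can save selected particles but cannot save simulations of the signal.

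**4.3. Examples.**

**EXAMPLE 1** (Fixed observations). Neither inequality in (15) holds conditionally on the observations. Let $T=2$ and $Y_t=X_t+V_t$, with standard Gaussian noise. Let $X_2=X_1$ be a Bernoulli variable with parameter $\delta$. We consider two models: in model A, $X_0=0$, and in model B, $X_0=X_1$. Take the record

$$y=\big(\tfrac12+\log\Lambda,\ \tfrac12-\log\Lambda\big),\qquad\Lambda>1 .$$

The two possible trajectories then have the same likelihood. If $\rho_t$ is the proportion of leaves of tree $t$ in state 1, we have

$$M_2=(1-\rho_1+\rho_1\Lambda)(1-\rho_2+\rho_2/\Lambda)\le\Lambda .$$

If $\rho_1=0$, then $M_2=1$. If $\rho_1>0$, then $\rho_2=1$ except with probability $O(1/\Lambda)$. Consequently

$$\lim_{\Lambda\to\infty}E\big[(\sqrt{M_2}-1)^2\,\big|\,Y=y\big]=2-2P(\rho_1=0)-2E\sqrt{\rho_1},$$

and $E\sqrt{\rho_1}\le\sqrt\delta$. The probability $P(\rho_1=0)$ equals $(1-\delta)^{n_2}$ in model A and $(1-\delta)^{n_1}$ in model B.

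Choose $\delta=1/(N_1\sqrt{N_2})$. In model A, the limit is at most $2N_2^{-1/2}$ for the schedule $(N_1,1)$. For the schedule $(N_1,N_2)$ it is at least

$$2-2e^{-\sqrt{N_2}}-2N_2^{-1/4}.$$

In model B the same two bounds hold for $(N_1,N_2)$ and $(N_1N_2,1)$, respectively. So, for large $N_2$ and any $N_1$, the smaller tree is almost exact and the larger tree has almost the largest possible error.

**EXAMPLE 2** (A bound without mixing). Let $q=2$. Suppose that, at each time, the transition probabilities of the original signal are dominated by one measure of mass at most $d$. Suppose also that the densities $g_t(\cdot|x)$ are dominated by one function with integral at most $c$. The first condition holds, for instance, for $X_t=F_t(X_{t-1})+W_t$ modulo 1, with arbitrary measurable maps $F_t$ and independent noises whose densities are bounded by $d$.

The densities $p^u_{t,1}(\cdot|x)$ are then dominated by a function with integral at most $d$, and the densities $p^u_{t,2}(\cdot|x)$ by one with integral at most $cd$. If $\eta$ is the law of $X_{t,i}$ given $Y_{1:t-1}$, then

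$$E\big[\varphi^u_{t,i}(X_{t,i})\,\big|\,Y_{1:t-1}\big]=\iint\frac{p^u_{t,i}(y|x)^2}{p_t^u(y)}\,\eta(dx)\,dy .$$

This is at most $d$ for $i=1$ and at most $cd$ for $i=2$. Since $e^u_{t,i}\le2+\varphi^u_{t,i}(X_{t,i})$, Theorem 1(i) gives

$$\mathcal E_T(N_1,N_2)\lesssim Td\Big(\frac1{N_1}+\frac c{N_1N_2}\Big).$$

As in [5], the bound is linear in the horizon. Here it holds on average over the observations, and it requires no lower bound on the transition probabilities.

**REMARK.** We have not tried to optimize the constants. Our results compare schedules with the same selection times, so they do not determine the best exploration length $r$ in [9]. They also do not compare filter errors separately from the likelihood error (1).
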